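# A Cube-Root Law for Bracketed Root Finding with Kernel Metamodels

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeon and Shashaani calibrate a computer model by fitting a metamodel to a signed discrepancy and shrinking the search around a change of sign. We determine how accurate such a search can be. We assume that the discrepancy has norm at most $B$ in the Hilbert space of a known continuous kernel, bounded by one, on a compact path-connected domain. Two points of opposite sign are given, and each of $n$ replications has independent Gaussian noise of known variance $\sigma^2$.

For the worst kernel and $n\ge\max\{B^2/\sigma^2,\sigma^2/B^2\}$, the minimax expected absolute discrepancy has exact order $(B\sigma^2/n)^{1/3}$. The upper bound is nonconstructive. It does not involve the dimension and needs no differentiability, monotonicity or slope condition. For one fixed kernel on an interval the exponent is $1/3$, while methods that see only squared replications cannot beat order $1/(\log n\log\log n)$. For the squared exponential kernel on a convex domain of any fixed dimension, the order as $n\to\infty$ is $\sigma\sqrt{\log\log n/n}$. With exact evaluations, the worst-kernel error is of order $Bn^{-1/2}$ for deterministic methods and $O(Bn^{-2/3})$ for randomized ones.

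## 1 Introduction

Calibration adjusts the parameters of a computer model until its output agrees with observations. Simulator runs are expensive, so the search is usually guided by a kernel metamodel such as kriging. Jeon and Shashaani [1] propose to fit the metamodel to the averaged residual without squaring it. Opposite signs at two parameter values then certify a root, and their reduced search space (RSS) procedure confines further sampling to the region between them.

This leaves the value of the sign unquantified. The rate $O_p(n^{-1/2})$ in [1, Theorem 4] concerns an exactly solved sample average problem under a slope condition. It counts data points and not simulator runs. The search itself rests on continuity and Bolzano's theorem, and no rate is given for it. We ask what the best search can guarantee once a change of sign is known.

### 1.1 Problem Statement

We write $f(\theta)$ for the expected signed discrepancy, denoted $\tilde f(\theta)$ in [1].

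**Assumption 1 (Bracketed Signed Discrepancy).**

(a) The set $\Theta\subset\mathbb R^{m_\theta}$ is compact and path connected. The kernel $k$ is continuous and positive semidefinite, with $k(\theta,\theta)\le1$ and reproducing kernel Hilbert space $\mathcal H$.

(b) For given distinct $\theta_a,\theta_b\in\Theta$, the discrepancy belongs to
$$\mathcal F=\{f\in\mathcal H:\ \|f\|\le B,\ f(\theta_a)\le0\le f(\theta_b)\}.$$

(c) A replication at $\theta$ returns $Y=f(\theta)+\sigma Z$, where $Z$ is a fresh standard normal variable.

A method knows $k,B,\sigma,\theta_a,\theta_b$ and may be adaptive and randomized. It takes at most $n$ replications and recommends a point $\hat\theta$. The minimax error is
$$\mathcal R_n(k)=\inf_{\text{methods}}\ \sup_{f\in\mathcal F}\ \mathbb E|f(\hat\theta)|.$$
Let $\mathcal R_n^*$ be its supremum over all domains, kernels and endpoints allowed by Assumption 1.

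### 1.2 Sign Information and Existing Rates

Stochastic approximation [2], probabilistic bisection [3] and recent refinements [4] obtain rates under a single crossing and a growth condition at the root. Metamodels are combined with probabilistic bisection in [5].

Noisy binary search [6, 7] needs no growth condition. It gives the rate $\sqrt{\log n/n}$ for monotone Hölder functions, and $\sqrt{\log\log n/n}$ for concave ones [8]. These bounds depend on the size of a grid that resolves $f$, and continuity of $k$ puts no limit on that size.

Kernel bandit methods approximate all of $f$ to within roughly $\sqrt{\gamma_n/n}$, where $\gamma_n$ is the information gain [9]. Under Assumption 1, $\gamma_n$ can be of order $n$.

The best kernel-independent rate that we can extract from existing techniques is $n^{-1/4}$. Take $g_t\in\mathcal F$, sample at a zero $\theta_t$ of $g_t$, and let $g_{t+1}$ be the projection of $g_t+\eta Y_tk(\theta_t,\cdot)$ onto $\mathcal F$. Then
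$$\mathbb E\|g_{t+1}-f\|^2\le\mathbb E\|g_t-f\|^2-2\eta\,\mathbb Ef(\theta_t)^2+\eta^2(B^2+\sigma^2),$$
and $\eta\asymp n^{-1/2}$ gives that rate at a randomly chosen iterate. This is the noisy form of the perceptron argument [10].

### 1.3 Contributions and Paper Organization

Our main result is that
$$\mathcal R_n^*\asymp(B\sigma^2/n)^{1/3}\qquad\text{for }\sigma>0,\quad n\ge\max\{B^2/\sigma^2,\sigma^2/B^2\},\tag{1}$$
with absolute constants. Section 2 gives the lower bound, together with a kernel for which discarding the sign raises the cost from polynomial to nearly exponential. Section 3 gives the upper bound through a new search space reduction. Section 4 treats exact evaluations, where the perceptron argument is optimal for deterministic methods but not for randomized ones.

Section 5 determines the asymptotic rate for the kernel used in [1] on convex domains. To our knowledge, neither that rate nor (1) was known. Section 6 concludes, and the appendices contain the proofs.

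### List of Notations

| Symbol | Meaning |
|---|---|
| $\langle\cdot,\cdot\rangle$, $\Vert\cdot\Vert$ | inner product and norm of $\mathcal H$ |
| $x\in[0,1]$ | position on a path from $\theta_a$ to $\theta_b$ |
| $\phi(x)$ | kernel section at $x$, so that $f(x)=\langle f,\phi(x)\rangle$ |
| $\mu$, $\mu_t$ | posterior means of $f$, as elements of $\mathcal H$ |
| $c,C,C_i$ | positive absolute constants |

## 2 Lower Bounds on Calibration Accuracy

The $2^L$ threshold functions on a line can be embedded in Hilbert space with margin of order $1/L$ [11]. We realize such an embedding with a Matérn kernel of smoothness $1/L$. A ball of radius $B$ then contains $2^L$ steps of height about $B/L$, and telling them apart takes about $\sigma^2L^3/B^2$ replications.

**Theorem 1 (Cube-Root Lower Bound).** For all $n\ge1$ and $B,\sigma>0$,
$$\mathcal R_n(k)\ge\tfrac1{80}\min\{B,\ (B\sigma^2/n)^{1/3}\}$$
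in each of the following settings:

(a) a Matérn kernel on $[0,1]$ whose smoothness depends on $nB^2/\sigma^2$;

(b) the squared exponential kernel with unit length-scale, on a curve whose shape and ambient dimension depend on $nB^2/\sigma^2$.

A single kernel is nearly as hard at all large budgets. It also measures what is lost by squaring the residual, as the minimization baseline in [1] does.

**Corollary 2 (Signed and Squared Discrepancies for a Fixed Kernel).** There is a stationary kernel $k_\infty$ on $[0,1]$, satisfying Assumption 1(a), for which the following holds with $\theta_a=0$ and $\theta_b=1$. For fixed $B,\sigma>0$ and all large $n$,
$$\mathcal R_n(k_\infty)\ge c\left(\frac{B\sigma^2}{n\ln n}\right)^{1/3},$$
and every method that observes only $Y^2$ has worst-case error at least $cB/(\ln n\,\ln\ln n)$.

Both proofs are in Appendix A.

## 3 Calibration with an Arbitrary Kernel

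**Theorem 3 (Kernel-Independent Upper Bound).** Under Assumption 1, for all $n\ge1$ and $\sigma\ge0$,
$$\mathcal R_n(k)\le C\left[(B\sigma^2/n)^{1/3}+Bn^{-2/3}\right].$$

The first term dominates when $n\ge B^2/\sigma^2$, so Theorems 1 and 3 give (1).

We search along one continuous path from $\theta_a$ to $\theta_b$. Thus $f(x)=\langle f,\phi(x)\rangle$ with $\|\phi(x)\|\le1$ and $f(0)\le0\le f(1)$. By minimax duality, used in a similar way in [12], it suffices to treat each finitely supported prior on $\mathcal F$.

In the rest of this section we fix such a prior and take $\sigma>0$. We measure $f$, $B$ and $\sigma$ in units of the target accuracy and assume $B\ge1$. The aim is to finish after $O(B)$ reductions of the bracket, whereas the perceptron argument allows order $B^2$.

### 3.1 Choosing the Side of the Bracket

Each reduction keeps a part of the bracket on which the current posterior mean is at least $1$, or a part on which it is at most $-1$. The next lemma chooses between the two.

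**Lemma 4 (Side Selection Rule).** For each $\lambda>0$ there is a measurable rule that assigns a sign $\xi_j=\xi(u_1,\dots,u_j)\in\{-1,1\}$ to each finite sequence in $\mathcal H$ and has the following property. If $\|\phi\|\le1$ and $\xi_j\langle u_j,\phi\rangle\ge1$ for $j=1,\dots,h$, then, with $u_0=0$,
$$h\le20+\frac{5\lambda}2+\frac{15}{\sqrt\lambda}\sum_{j=1}^h\|u_j-u_{j-1}\|.$$

The proof is in Appendix B. Taking $\lambda$ to be a small multiple of $h$ shows that $h$ reductions force the posterior mean to travel a distance of order $h^{3/2}$. A martingale in a ball of radius $B$ travels an expected distance of at most $B\sqrt h$ in $h$ steps. This comparison is the source of the bound $h=O(B)$.

### 3.2 Testing a New Endpoint

A reduction needs a new endpoint at which $f$ has the opposite sign to the posterior mean. Under a skewed posterior this event can be rare. In that case the rare values are large, and a short test detects them.

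**Lemma 5 (Endpoint Test).** Let $X=\pm f(x)$ satisfy $\mathbb EX=-1$ and $\mathbb E|X|>15$ under the current posterior. There is a test with $r$ replications at $x$ whose acceptance event $S$ has probability $p\ge\frac12B^{-3/2}$ and satisfies
$$\mathbb E[(2-X)_+\mathbf 1_S]\le\frac p{24},\qquad r\le(80\sigma^2+2\sqrt B)\,p+\frac8{\sqrt B}\,\mathbb E\|\mu'-\mu\|^2.\tag{2}$$
Here $\mu$ and $\mu'$ are the posterior means before and after the test.

The proof is also in Appendix B.

### 3.3 Search Space Reduction with Backtracking

Tests sometimes accept in error. As in noisy binary search [6], we therefore keep the endpoints on a stack and allow the search to retreat. Each stack point has a label $\pm1$. Let $a$ be the topmost point labelled $-1$, or $0$ if there is none. Let $b$ be the topmost point labelled $+1$, or $1$ if there is none. The posterior always uses all of the data.

**Algorithm 1 (Reduced Search Space with Backtracking).** Set $L=\lceil10^4B\rceil$ and $\lambda=L/25$, and start with an empty stack. Repeat the following steps, and declare failure upon the $L$-th acceptance.

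1. If some $x$ has $\mathbb E[|f(x)|\mid\text{data}]\le15$, return a minimizer of this quantity.
2. While $\mu(a)\ge-1$ or $\mu(b)\le1$, remove the top point.
3. If the stack has $2j-2$ points, set $\xi=\xi(u_1,\dots,u_{j-1},\mu)$, where $u_i$ is the mean stored at position $2i-1$. If it has an odd number of points, let $\xi$ be the label of the top point.
4. If $\xi=1$, let $x$ be the largest point of $[a,b]$ with $\mu(x)=1$. If $\xi=-1$, let $x$ be the smallest point of $[a,b]$ with $\mu(x)=-1$.
5. Apply Lemma 5 to $X=-\xi f(x)$. On acceptance, push $x$ with label $-\xi$ and store with it the mean $\mu$ from before the test.

**Proposition 6 (Cost and Success of the Reduction).** For every finitely supported prior on $\mathcal F$, Algorithm 1 returns a point with probability at least $1/2$. Its expected number of replications is at most $C(\sigma^2B+B^{3/2})$.

Appendix C proves the proposition and deduces Theorem 3.

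## 4 Calibration with Exact Evaluations

The case $\sigma=0$ corresponds to the deterministic kriging setting of [1].

**Theorem 7 (Deterministic and Randomized Search).** Let Assumption 1 hold with $\sigma=0$, and let $n\ge3$. Define $\mathcal R_n^{*,\mathrm{det}}$ like $\mathcal R_n^*$, but over deterministic methods. Then
$$\frac B{\sqrt{5(n+2)}}\le\mathcal R_n^{*,\mathrm{det}}\le\frac B{\sqrt{n-2}},\qquad\frac B{12(n+2)}\le\mathcal R_n^*\le CBn^{-2/3}.$$

The proof is in Appendix D. The deterministic upper bound is attained by always sampling at a zero of the kriging mean. For the worst kernel, no deterministic acquisition function or reduction rule can improve on this by more than a constant factor. Randomization improves the exponent.

## 5 Calibration with the Squared Exponential Kernel

The curve in Theorem 1(b) forces the search to follow a complicated path. On a convex domain it can follow a segment, along which $f$ is entire.

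**Theorem 8 (Iterated Logarithm Rate).** Let Assumption 1 hold with $\sigma>0$, $\Theta$ convex, and $k(\theta,\theta')=\exp(-|\theta-\theta'|^2/2l^2)$. For all sufficiently large $n$,
$$c\,\sigma\sqrt{\frac{\ln\ln n}n}\le\mathcal R_n(k)\le C\sigma\sqrt{\frac{\ln\ln n}n}.$$
Only the threshold on $n$ depends on $B,\sigma,l,\Theta,\theta_a,\theta_b$.

The proof is in Appendix E. The method bisects at random points. Reaching accuracy $\epsilon$ can take order $\ln(1/\epsilon)$ bisections, but only those at which $|f|$ is small need many replications. An estimate of Beurling limits the number of these to order $\ln\ln(1/\epsilon)$.

## 6 Conclusion

Under Assumption 1, a known change of sign guarantees a cube-root rate for every kernel, and no better rate holds for all kernels. For the squared exponential kernel on a convex domain, the minimax rate misses $n^{-1/2}$ by exactly the square root of an iterated logarithm.

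Three limitations remain. First, Theorem 3 relies on a least favorable prior and does not bound computation. We do not claim that the acquisition functions of [1] attain it. Second, the randomized exponent for exact evaluations is only located in $[2/3,1]$. Third, our loss is the signed discrepancy at the recommended point. The gap between its roots and the least squares optimum, studied in [1, Section 2], is a separate source of error.

## Appendix A. Proof of the Lower Bounds

**Lemma 9 (Disjoint Root Regions).** Let $f_1,\dots,f_N\in\mathcal F$ with $N\ge16$ and $|f_j|\le\epsilon$. Suppose that the sets $\{|f_j|<\delta\}$ are disjoint and that $n\epsilon^2\le\frac12\sigma^2\ln N$. Then $\mathcal R_n(k)\ge\delta/2$.

*Proof.* Draw $j$ uniformly. By the chain rule, the law of the transcript under $f_j$ has relative entropy at most $n\epsilon^2/2\sigma^2\le\frac14\ln N$ with respect to its law under $f=0$. This also bounds the mutual information between $j$ and the transcript. By Fano's inequality, $j$ is identified with probability at most $\frac14+\ln2/\ln N\le\frac12$. A recommendation with $|f_j(\hat\theta)|<\delta$ identifies $j$. ∎

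**The step functions.** For an integer $L\ge2$, put $\nu=1/L$ and $N=2^L$, and define the Matérn kernel
$$k_L(x,x')=\frac1I\int e^{i\omega(x-x')}(1+\omega^2)^{-\nu-1/2}\,d\omega,\qquad I=\int(1+\omega^2)^{-\nu-1/2}\,d\omega\le2+L\le2L.$$
Call $((j-1)/N,j/N)$ cell $j$, and let $c_j$ be its center. Let $g_j$ be the convolution of $\mathbf 1_{[c_j,2]}-\mathbf 1_{[-1,c_j]}$ with the uniform density on $[-1/(2N),1/(2N)]$. On $[0,1]$, it equals $-1$ to the left of cell $j$, equals $1$ to the right, and is linear on the cell.

The Fourier transform satisfies $|\hat g_j(\omega)|\le\min\{3,4/|\omega|,8N/\omega^2\}$. Also $(1+\omega^2)^{\nu+1/2}\le2\max\{1,|\omega|^{1+2\nu}\}$ and $N^{2\nu}=4$. Splitting the integral at $|\omega|=1$ and $|\omega|=N$ gives
$$\|g_j\|^2\le\frac I{4\pi^2}\int|\hat g_j|^2(1+\omega^2)^{\nu+1/2}\,d\omega\le\frac{2L}{4\pi^2}\,(36+256L\ln2+1024)\le36L^2.\tag{3}$$

*Proof of Theorem 1.* Put $s=nB^2/\sigma^2$, $L=\max\{4,\lceil s^{1/3}\rceil\}$ and $\epsilon=B/(6L)$. By (3), $\epsilon g_j\in\mathcal F$. Moreover $n\epsilon^2/\sigma^2=s/(36L^2)\le L/36$. Lemma 9 with $\delta=\epsilon$ gives
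$$\mathcal R_n(k_L)\ge\frac B{12L}\ge\frac B{48}\min\{1,s^{-1/3}\},$$
which proves (a).

For (b), let $e_1,\dots,e_d$ be an orthonormal basis of the span of the $g_j$. Since $\sum_ie_i(x)^2\le k_L(x,x)=1$, the map
$$\gamma(x)=\Big(e_1(x),\dots,e_d(x),\big(1-\textstyle\sum_ie_i(x)^2\big)^{1/2}\Big)$$
is a continuous curve on the unit sphere. Take $\Theta=\gamma([0,1])$, with endpoints $\gamma(0)$ and $\gamma(1)$. Each $g_j$ is a linear function of $\gamma(x)$ whose coefficient vector has length at most $6L$.

On the sphere, the squared exponential kernel equals $e^{-1}\exp(\theta^\top\theta')$. It remains positive semidefinite after $e^{-1}\theta^\top\theta'$ is subtracted. These linear functions therefore have norm at most $6\sqrt e\,L$. Repeat the argument with $\epsilon/\sqrt e$, and note that $48\sqrt e<80$. ∎

*Proof of Corollary 2.* Let $k_\infty=\sum_{i\ge1}k_{2^i}/(2i^2)$, which is continuous and bounded by one. When $L$ is a power of two, (3) shows that $g_j$ has norm at most $9L\log_2L$ for this kernel. Put $\epsilon=B/(9L\log_2L)$.

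For the first bound, take the least power of two $L\ge4$ with $L^3(\log_2L)^2\ge nB^2/\sigma^2$. Lemma 9 applies, and $\epsilon$ has the stated order.

For the second, take the least power of two with $2^L\ge2(n+1)$. The law of $Y^2$ depends only on $|f(x)|$. The run on $\epsilon g_j$ can thus be coupled with the run on the constant $\epsilon$ until a point of cell $j$ is used. The latter run uses at most $n+1$ cells, counting the recommendation. For uniform $j$, the error is therefore $\epsilon$ with probability at least $1/2$. Finally, $L\asymp\ln n$. ∎

## Appendix B. Proof of the Side Selection Rule and the Endpoint Test

*Proof of Lemma 4.* We construct nonzero numbers $z_j$ and set $\xi_j=\operatorname{sign}z_j$. Start with $z_0=2$, $W_0=0\in\mathcal H$ and $G_0=0$, and define
$$W_j=W_{j-1}+z_j(u_j-u_{j-1}),\qquad G_j=G_{j-1}+\xi_{j-1}(z_{j-1}-z_j),$$
$$\Psi_j=G_j-\frac{\|W_j\|^2}{2\lambda}+\ln\frac{|z_j|}2.$$
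To choose $z_j$, put
$$s=|z_{j-1}|,\qquad d=\frac{\|u_j-u_{j-1}\|}{\sqrt\lambda},\qquad\rho=\frac s{1+s+sd}.$$
Let $z_j$ be whichever of $\xi_{j-1}\rho$ and $-2\xi_{j-1}\rho$ gives the larger $\Psi_j$, taking the first in a tie. Since $\rho\le\min\{s,1/(1+d)\}$, we always have $|z_j|\le2$ and $\xi_{j-1}(z_{j-1}-z_j)\ge0$.

Average the two options with weights $2/3$ and $1/3$. Then $z_j$ has mean zero and second moment $2\rho^2$. The better option is at least as good as this average, so
$$\Psi_j-\Psi_{j-1}\ge s-\rho^2d^2+\frac{\ln2}3-\ln(1+s+sd)\ge\frac15-3d.\tag{4}$$
Here we used $\rho^2d^2\le d^2/(1+d)^2\le d/4$ and $\ln(1+s+sd)\le s+2d$.

Now let $\phi$ be as in the statement. Summation by parts, as in Doob's upcrossing inequality, gives
$$\langle W_h,\phi\rangle=\sum_{j=1}^{h-1}(z_j-z_{j+1})\langle u_j,\phi\rangle+z_h\langle u_h,\phi\rangle\ge\sum_{j=1}^{h-1}\xi_j(z_j-z_{j+1})=G_h-G_1.$$
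Since $G_1\le4$,
$$\Psi_h\le4+\|W_h\|-\frac{\|W_h\|^2}{2\lambda}\le4+\frac\lambda2.$$
Sum (4) over $j$, use $\Psi_0=0$, and multiply by five. ∎

*Proof of Lemma 5.* We have $\mathbb EX_+=(\mathbb E|X|+\mathbb EX)/2>7$. Hence some $A\ge4$ satisfies
$$\mathbb P(X\ge A)\ge q(A):=A^{-3/2}+\frac{\sqrt B}{B+A^2},$$
because otherwise $\mathbb EX_+\le4+\int_4^\infty q\le5+\pi/2<7$. Since $q$ is decreasing, we may take $A$ to be one of the finitely many values of $X$. Choose the largest admissible value. In particular, $A\le B$.

Take $r=\lceil40\sigma^2A^{-3/2}\rceil$ replications, and accept if the resulting sample mean for $X$ is at least $A$. Then $p\ge q(A)/2\ge\frac12B^{-3/2}$. The noise in the sample mean has variance $\tau^2\le A^{3/2}/40$.

Suppose that $X\le A/2$, and put $y=A-X\ge A/2$. Using $e^{-t}\le120/t^5$, we get
$$(A/2-X)\,\mathbb P(S\mid X)\le ye^{-y^2/2\tau^2}\le\frac{3840\,\tau^{10}}{y^9}\le\frac{3840\cdot512}{40^5}A^{-3/2}\le\frac{A^{-3/2}}{48}.$$
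Thus $\mathbb E[(A/2-X)_+\mathbf 1_S]\le p/24$. As $A/2\ge2$, the first part of (2) follows.

The same estimate gives $\mathbb E[(X+1)\mathbf 1_S]\ge pA/2$. The event $S$ is determined by the data, so
$$\mathbb E[(X+1)\mathbf 1_S]=\pm\mathbb E[\langle\mu'-\mu,\phi(x)\rangle\mathbf 1_S]\le\big(p\,\mathbb E\|\mu'-\mu\|^2\big)^{1/2}.$$
Therefore $pA^2\le4\,\mathbb E\|\mu'-\mu\|^2$. Finally, $p\ge q(A)/2$ implies
$$r\le40\sigma^2A^{-3/2}+1\le80\sigma^2p+\frac{2p(B+A^2)}{\sqrt B},$$
which gives the second part of (2). ∎

## Appendix C. Proof of the Kernel-Independent Upper Bound

*Proof of Proposition 6.*

**The algorithm is well defined.** If Step 1 does not return, then $\mu(0)=-\mathbb E[|f(0)|\mid\text{data}]<-15$, and likewise $\mu(1)>15$. The default endpoints therefore never cause a removal. Step 2 ends with $\mu(a)<-1$ and $\mu(b)>1$, so the point in Step 4 exists by continuity. It satisfies the hypotheses of Lemma 5.

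A push replaces $[a,b]$ by a nonempty subinterval on which the stored mean satisfies $\xi\mu\ge1$. The brackets along the stack are thus nested. Acceptance probabilities are bounded below, so the run ends almost surely.

**Cost.** Let $\mu_t$ be the posterior mean after $t$ tests, held constant after the run ends. It is a martingale with $\|\mu_t\|\le B$, so
$$\mathbb E\sum_t\|\mu_t-\mu_{t-1}\|^2\le B^2.\tag{5}$$
Let $p_t$ be the conditional acceptance probability of test $t$, and zero if that test is not run. Then $\mathbb E\sum_tp_t\le L$. By (2) and (5), the expected cost is at most $(80\sigma^2+2\sqrt B)L+8B^{3/2}$, as required.

**Few points are removed.** Call an accepted point *faulty* if its variable $X$ has posterior mean at most $1$ at some time after acceptance. At that time the nonnegative martingale $\mathbb E[(2-X)_+\mid\text{data}]$ is at least $1$. By the maximal inequality and (2), test $t$ accepts a faulty point with conditional probability at most $p_t/24$. The number $U$ of faulty points thus has mean at most $L/24$, and
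$$\mathbb P(U>L/6)\le1/4.\tag{6}$$

Charge each removal to an endpoint that triggers Step 2. That endpoint is faulty. Positions $2i-1$ and $2i$ have opposite labels, so the endpoint is among the top three points. It keeps triggering the loop until it is itself removed. Each faulty point is therefore charged at most three times, and there are at most $3U$ removals.

**The posterior mean travels a short distance.** Let $t_1<\dots<t_J$ be the accepting tests, where $J\le L$, and put $t_0=0$. The polygon through
$$0,\ \mu_0,\ \mu_{t_1-1},\ \mu_{t_1},\ \mu_{t_2-1},\ \mu_{t_2},\ \dots,\ \mu_{t_J}$$
has length at most
$$V=\|\mu_0\|+\sum_{i\le J}\|\mu_{t_i}-\mu_{t_{i-1}}\|+2\sum_{i\le J}\|\mu_{t_i}-\mu_{t_i-1}\|.$$
The squares of the terms in the first sum have expected total at most $B^2$, by optional stopping. The same holds for the second sum by (5). Cauchy–Schwarz gives $\mathbb EV\le B+3B\sqrt L\le4B\sqrt L$. Hence
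$$\mathbb P(V>16B\sqrt L)\le1/4.\tag{7}$$

**Success.** Suppose that the run fails although $U\le L/6$ and $V\le16B\sqrt L$. The final stack has at least $L/2$ points, so its odd positions store means $u_1,\dots,u_h$ with $h\ge L/4$.

These means appear in order among the vertices of the polygon, so $\sum_j\|u_j-u_{j-1}\|\le V$. Every $x$ in the final bracket satisfies $\xi_j\langle u_j,\phi(x)\rangle\ge1$ for all $j\le h$. Lemma 4 with $\lambda=L/25$ gives
$$L/4\le20+L/10+1200B.$$
Since $B\ge1$, this forces $L<8200B$, a contradiction. By (6) and (7), failure has probability at most $1/2$. ∎

*Proof of Theorem 3.* First let $\sigma>0$, and fix a finitely supported prior. For $\epsilon\le B$, apply Algorithm 1 to $f/\epsilon$, restarting from the current posterior after each failure. By Proposition 6, this returns a point with $\mathbb E[|f(x)|\mid\text{data}]\le15\epsilon$ at expected cost at most
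$$Q(\epsilon)=C_1\big(\sigma^2B\epsilon^{-3}+(B/\epsilon)^{3/2}\big).$$
For $\epsilon>B$, any point has this property at no cost.

Choose $\epsilon_0=C_2[(B\sigma^2/n)^{1/3}+Bn^{-2/3}]$, with $C_2$ large enough that $Q(\epsilon_0)\le n/8$. For $i=0,1,\dots$, run the procedure with accuracy $2^i\epsilon_0$, and abandon the stage if its cost would exceed $2^{-i-1}n$. Stop at the first returned point. The total cost is at most $n$.

Since $Q(2^i\epsilon_0)\le2^{-3i/2}n/8$, each stage is abandoned with conditional probability at most $1/4$. The Bayes error is therefore at most
$$\sum_{i\ge0}4^{-i}\cdot15\cdot2^i\epsilon_0=30\epsilon_0.$$

It remains to remove the prior. Along the path, $\mathcal F$ is bounded and equicontinuous. For each $\eta>0$ it thus contains a finite $\eta$-net in the supremum norm. The error vectors of randomized methods on this net form a convex set. By the separating hyperplane theorem, the bound for all priors yields one method with error at most $30\epsilon_0+\eta$ throughout the net.

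By Pinsker's inequality, the errors of this method at two functions within distance $\eta$ differ by at most $\eta+B\sqrt n\,\eta/(2\sigma)$. Letting $\eta\to0$ gives $\mathcal R_n(k)\le30\epsilon_0$.

A method with exact evaluations can add noise of any variance itself. The case $\sigma=0$ follows by letting that variance tend to zero. ∎

## Appendix D. Proof of the Bounds for Exact Evaluations

**Deterministic upper bound.** Evaluate both endpoints. The kriging mean $\mu_t$ is the orthogonal projection of $f$ onto the span of the first $t$ kernel sections. For $t\ge2$ it has a zero $x_{t+1}$ on the path, which we evaluate next. Then
$$|f(x_{t+1})|=|\mu_{t+1}(x_{t+1})-\mu_t(x_{t+1})|\le\|\mu_{t+1}-\mu_t\|.$$
The increments are orthogonal, so $\sum_{t=3}^nf(x_t)^2\le B^2$. Recommend the best evaluated point.

**Deterministic lower bound.** Take $k(x,x')=e^{-|x-x'|}$ on $[0,K]$, where $K=4^{n+2}$. An adversary assigns values to integers, starting with $-1$ at $0$ and $1$ at $K$. Let $a$ be the largest integer assigned $-1$, and let $b$ be the smallest assigned $1$.

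For a query in $[i,i+1]$, the adversary assigns $-1$ to both $i$ and $i+1$ if $i+\frac12\le\frac12(a+b)$. Otherwise it assigns $1$ to both. It answers with the assigned value times $B/\sqrt{5(n+2)}$. When $b-a\ge2$, this is consistent with earlier assignments and leaves a gap of at least $(b-a)/4$. The adversary can thus answer $n+1$ queries, the last of which is the recommendation.

Give all other integers the value $0$, and let $g$ be the linear interpolant. At most $2n+4$ values are nonzero, so
$$\|g\|^2\le\tfrac12\int_{\mathbb R}(g^2+g'^2)\le\tfrac52\sum_ig(i)^2\le5(n+2).$$
The function $Bg/\sqrt{5(n+2)}$ lies in $\mathcal F$, reproduces every answer and has the stated error.

**Randomized bounds.** The upper bound is Theorem 3. For the lower bound, use the functions $\epsilon g_j$ of Appendix A with $L=n+2$ and $\epsilon=B/(6L)$, and draw $j$ uniformly.

Fix the random seed of the method. The part of its decision tree with answers $\pm\epsilon$ contains fewer than $2^{n+1}$ queries and recommendations. With probability at least $1/2$, none of them lies in cell $j$, and the error is then $\epsilon$. ∎

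## Appendix E. Proof of the Iterated Logarithm Rate

Write $\theta=\theta_a+x(\theta_b-\theta_a)+y$, with $y$ orthogonal to $\theta_b-\theta_a$. The kernel is a product of squared exponential kernels in $x$ and in $y$. The length-scale in $x$ is $l'=l/|\theta_b-\theta_a|$.

### Lower bound

Choose $D$ with $|x|\le D-1$ on $\Theta$. Let $\chi(y)=e^{-|y|^2/2w^2}$, with $w\ge l$ so large that $\chi\ge1/2$ on $\Theta$. This function has finite norm for the kernel in $y$.

Put $N=\lfloor(\ln n)^{1/3}\rfloor$ and $c_j=(j-\frac12)/N$ for $1\le j\le N$. Let $g_j$ be the convolution of $\operatorname{sign}(x-c_j)\mathbf 1_{|x|\le D}$ with the Fejér density $(1-\cos12Nx)/(12\pi Nx^2)$. That density has mass at most $2/(3\pi)<1/4$ on $\{|x|>1/(2N)\}$. Hence $|g_j|\le1$, and on $\Theta$,
$$\operatorname{sign}(x-c_j)\,g_j(x)\ge\tfrac12\qquad\text{whenever }|x-c_j|\ge1/(2N).$$

The transform $\hat g_j$ is bounded by $2D$ and supported in $[-12N,12N]$. Therefore $\|g_j\|\le e^{O(N^2)}=n^{o(1)}$. With $\epsilon=\sigma\sqrt{\ln N/(2n)}$, the functions $\epsilon g_j(x)\chi(y)$ lie in $\mathcal F$ for large $n$. Lemma 9 with $\delta=\epsilon/4$ gives the lower bound.

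### Upper bound

We use two published results.

*Beurling's estimate* ([13, p. 96]; see [14, Lemma 5.2]). Let $f$ be entire. Let $M(t)$ and $m(t)$ be the maximum and minimum of $|f|$ on the circle of radius $t$ about a fixed point. If $0\le t_1<t_2$, $0<\kappa<M(t_1)$ and $E=\{t\in(t_1,t_2):m(t)\le\kappa\}$, then
$$\ln\frac{M(t_2)}\kappa>\frac\pi{4\sqrt2}\exp\Big(\frac12\int_E\frac{dt}t\Big)\ln\frac{M(t_1)}\kappa.$$

*Median elimination* [15]. Given $K$ distributions on $[0,1]$, $O(K)$ adaptive samples suffice to select, with probability at least $0.95$, one whose mean is within $0.05$ of the largest.

Restrict $f$ to the segment $y=0$. Then
$$f(x)=e^{-x^2/2l'^2}\sum_{i\ge0}\beta_i\frac{(x/l')^i}{\sqrt{i!}},\qquad\sum_i\beta_i^2\le B^2.$$
By Cauchy–Schwarz, $f$ is entire and $|f(z)|\le F:=Be^{4/l'^2}$ for $|\operatorname{Im}z|\le2$.

Let $\epsilon$ be small and put $\Lambda=\ln(1/\epsilon)$. All estimates below are uniform over $\mathcal F$. We first build a list, initially $\{0,1\}$, that is likely to contain a point with $|f|\le\epsilon$. For this purpose we may assume $f(0)<-\epsilon$ and $f(1)>\epsilon$. Jensen's formula then shows that $f$ has at most $\log_2(F/\epsilon)=O(\Lambda)$ zeros in $[0,1]$.

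**Step 1. Small values occupy few scales.** Fix a zero $x_0$ and put $\kappa=3\epsilon\Lambda$. We claim that, on either side of $x_0$ within $[0,1]$,
$$\int_{\{\epsilon<|f|\le\kappa\}}\frac{dx}{|x-x_0|}\le4\ln\Lambda,\qquad\int_{\{|f|>\epsilon\}}\frac{dx}{|x-x_0|}\le2\Lambda.\tag{8}$$

Center the circles at $x_0$. If $M(1)\le e\kappa$, put $t_1=1$. Otherwise choose $t_1<1$ with $M(t_1)=e\kappa$. By Beurling's estimate with $t_2=1$, distances above $t_1$ contribute at most $2\ln\Lambda+O(1)$ to the first integral.

At smaller distances, Schwarz's lemma gives $|f(x)|\le e\kappa|x-x_0|/t_1$. These distances contribute at most $\ln(e\kappa/\epsilon)=\ln\Lambda+O(1)$. This proves the first bound. The second follows from $|f(x)|\le F|x-x_0|$, again by Schwarz's lemma.

**Step 2. A random bisection tree.** Split $[0,1]$ at a uniform pivot, and split each part recursively in the same way. Consider the pivots of the intervals that contain $x_0$. As in the record analysis of random search trees [16], each pivot on a given side of $x_0$ is uniform between $x_0$ and the previous endpoint on that side. The pivots on each side thus form a Poisson process of intensity $dx/|x-x_0|$.

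A Poisson variable of mean $v$ exceeds $t$ with probability at most $e^{(e-1)v-t}$. Apply this with (8), and take a union bound over the zeros. With probability $1-o(1)$, the path to every zero has

- at most $20\ln\Lambda$ pivots with $\epsilon<|f|\le3\epsilon\Lambda$, and
- at most $10\Lambda$ pivots with $|f|>\epsilon$.

Call such a tree *regular*.

**Step 3. A walk with backtracking.** A *fine* estimate averages $\lceil16\sigma^2/\epsilon^2\rceil$ replications. It is accurate if its error is at most $\epsilon$, which fails with probability below $10^{-3}$. A *coarse* estimate averages $\lceil\sigma^2/(\epsilon^2\Lambda)\rceil$ replications. It is accurate if its error is at most $\epsilon\Lambda$, which fails with probability at most $2e^{-\Lambda/2}$.

Keep a stack of tree intervals, initially containing only $[0,1]$. Perform $T=\lceil40\ln\Lambda\rceil$ rounds of the following variant of the walk in [6].

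1. Take fine estimates at the two ends of the top interval. If their signs are not $(-,+)$, end the round, removing the interval unless it is $[0,1]$.
2. Otherwise descend the tree. At each pivot take a coarse estimate, and move left if it is positive and right if it is negative. Halt, without moving, at the first pivot whose estimate has modulus at most $2\epsilon\Lambda$, or at the $\lceil11\Lambda\rceil$-th pivot of the round.
3. Add the halting pivot to the list. Take a fine estimate there, move according to its sign, and push the interval reached.

Each round costs $O(\sigma^2/\epsilon^2)$ replications, with an absolute constant for small $\epsilon$.

With probability at least $0.985-o(1)$, the tree is regular, all coarse estimates are accurate, and at most $T/5$ rounds contain an inaccurate fine estimate. The last assertion follows from Markov's inequality. On this event, suppose that every listed point has $|f|>\epsilon$. Then every endpoint and pivot used has $|f|>\epsilon$, and all decisions based on accurate estimates are correct.

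Call an interval $[a,b]$ *valid* if $f(a)<0<f(b)$. An accurate round either removes an invalid interval or pushes a valid one. The number of valid intervals minus the number of invalid ones thus rises by one in such a round. In any other round it falls by at most one. The highest valid interval of the final stack therefore lies at least $3T/5\ge24\ln\Lambda$ pushes above $[0,1]$.

That interval contains a zero, and all pivots used in those pushes lie on the path to it. By regularity, none of the pushes reached the limit of $\lceil11\Lambda\rceil$ pivots. Each therefore halted at a distinct pivot with $\epsilon<|f|\le3\epsilon\Lambda$. This contradicts regularity, so the list contains a point with $|f|\le\epsilon$.

**Step 4. Selection.** Apply median elimination to the at most $T+2$ listed points. A sample is the indicator that a fresh fine estimate has modulus at most $2\epsilon$. A point with $|f|\le\epsilon$ has mean at least $0.999$. Take one more fine estimate at the selected point $\hat x$. Return $\hat x$ if that estimate has modulus at most $2\epsilon$, and give up otherwise.

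The probability of giving up is at most $0.015+0.05+0.051+o(1)<1/4$. On return, $|f(\hat x)|$ is at most $2\epsilon$ plus the error of the last estimate. Hence
$$\mathbb E[|f(\hat x)|\mathbf 1_{\text{return}}]\le3\epsilon.$$
The whole procedure uses at most $C_3\sigma^2\epsilon^{-2}\ln\ln(1/\epsilon)$ replications.

**Step 5. Fixed budget.** Put $\epsilon_0=\sigma\sqrt{2C_3\ln\ln n/n}$. Run the procedure independently with $\epsilon=2^i\epsilon_0$, for $i=0,1,\dots,\lfloor\frac14\log_2n\rfloor$, and stop at the first return. If every run gives up, recommend $\theta_a$.

All of these accuracies tend to zero with $n$. For large $n$, run $i$ costs at most $4^{-i}n/2$, so the budget is respected. The error is at most
$$\sum_{i\ge0}4^{-i}\cdot3\cdot2^i\epsilon_0+Bn^{-1/2}=6\epsilon_0+Bn^{-1/2}\le7\epsilon_0.\qquad∎$$
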